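# Shortest Paths Determine Training-Time Scaling for Difficult Tasks in Deep Nonlinear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss of a neural network often decays as a power of training time, and a central question is how the exponent depends on the architecture. In linear networks, depth is known to raise the exponent on spectrally difficult tasks. We determine the exponent for deep nonlinear networks with all layers trained by population gradient flow. The result holds along every trajectory that approaches a minimum which is nondegenerate up to neuron rescaling. If the first-layer weights of this minimum have task exponent $p<1$, the excess loss is of order $t^{-pD/[1+p(D-1)]}$, where $D$ is the length of the shortest path from the input to a unit that cannot be rescaled. For a ReLU multilayer perceptron, $D$ is the number of layers. It is $2$ for a residual network and $1$ for a tanh network, however deep they are, and normalizing the first layer raises the exponent to $1$. The theorem requires neither Gaussian inputs nor a realizable target. For Gaussian teacher–student problems, we verify its hypothesis for each of these architectures and also obtain laws for boundary and easy tasks.

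## 1 Introduction

Empirical learning curves are often close to power laws (Kaplan et al., 2020; Hoffmann et al., 2022). For a fixed kernel, the training-time exponent is a number $p$ that describes how the target is distributed over the kernel spectrum. A trained network changes its kernel, so its exponent may also depend on its architecture.

This dependence is understood in linear networks. On difficult tasks, meaning $p<1$, Bordelon et al. (2025) predicted the exponent $2p/(1+p)$ for two layers. Watanabe et al. (2026) proved that $L$ layers give $pL/[1+p(L-1)]$. They observed a similar trend in ReLU networks and left the nonlinear case open. Their proof rescales the end-to-end linear predictor so that its spectral modes nearly decouple. A nonlinear network has no such predictor, and its neurons are coupled through the loss while being amplified at different rates.

We obtain matching upper and lower bounds for nonlinear networks by a different argument. Our contributions are the following.

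- **A shortest path determines the exponent.** Each first-layer neuron $j$ has a task exponent $p_j$ and a *rescaling depth* $D_j$, which is read off the architecture. Near any nondegenerate minimum, the loss exponent on a difficult task is $\min_{j:p_j<1}p_jD_j/[1+p_j(D_j-1)]$ (Theorem 4.4). The theorem also covers spectra that are not power laws.
- **Depth helps some architectures and not others.** The exponent increases with every layer of a ReLU multilayer perceptron (MLP). It is independent of depth in residual networks, in tanh networks, and after first-layer normalization (Proposition 5.1).
- **The three task regimes persist in nonlinear networks.** For Gaussian teacher–student problems, $D$ affects only a logarithm at $p=1$ and does not affect the rate for $p>1$ (Theorem 5.2).

These results describe training after the trajectory has entered an open basin around the minimum. They do not assert that random initialization finds that basin, although Proposition 5.3 gives a global example. Within the basin the dynamics remain far from their linearization, because a difficult minimum has infinite norm and the first-layer tangent kernel diverges as it is approached.

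## 2 Related Work

**Training-Time Scaling Laws.** The closest results are those of Bordelon et al. (2025) and Watanabe et al. (2026). The form of our exponent and the division into three regimes come from the latter, as does the moving spectral cutoff in Appendix D. Among nonlinear models, Velikanov and Yarotsky (2021) treat linearized training. Worschech and Rosenow (2025) study two-layer networks on power-law data by statistical mechanics, and Braun et al. (2026) analyze one quadratic neuron on such data. Ren et al. (2025) derive scaling laws for two-layer networks on isotropic data. To our knowledge, a sharp depth-dependent exponent on spectrally difficult tasks has not previously been proved for fully trained nonlinear networks.

**Symmetry and Optimization.** We use four known tools:

- the balance laws induced by rescaling (Du et al., 2018);
- the invariance of path products (Neyshabur et al., 2015);
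- the bound on distance traveled that Wojtowytsch and E (2020) used to prove slow convergence;
- comparison with an approximate minimizer, which is standard in convex optimization (see Chizat, 2022).

Our main step is to show that balance forces the approximate minimizer, expressed at the network's current scale, to have nearly the smallest possible norm. Lyu and Li (2020) also analyze a late phase with diverging weights, for separable classification, where depth changes only a logarithm in the loss.

**Identifiability.** To verify nondegeneracy, we use theorems of Fefferman (1994) and Grillo and Montúfar (2026). We also use an infinitesimal version of the kink arguments of Phuong and Lampert (2020) and Rolnick and Kording (2020).

## 3 Problem Setup

**Notation.** The relation $f\lesssim g$ means $f\le Cg$, and $f\asymp g$ means that this holds in both directions. Positive constants $c,C$ may depend on the architecture, the task and the initial point, but never on time. The norm $\|\cdot\|$ is Euclidean.

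**Data distribution.** The input $x=(x_i)_{i\ge1}$ is centered, with covariance $\Sigma=\operatorname{diag}(\lambda_i)$, where $\lambda_i>0$ and $\lambda_i\downarrow0$. Put $\|w\|_\Sigma^2=\sum_i\lambda_iw_i^2$. The variable $w^\top x$ is defined in $L^2$ whenever $\|w\|_\Sigma<\infty$, even if $w\notin\ell^2$. Such a vector $\beta$ has *task exponent* $p>0$ if
$$\sum_{\lambda_i\le\mu}\lambda_i\beta_i^2\asymp\mu^p\qquad(\mu\to0).\tag{1}$$
For $\lambda_i\propto i^{-a}$ and $|\beta_i|\propto i^{-b}$, this gives $p=(a+2b-1)/a$. The norm needed to approximate $\beta$ is measured by
$$\rho_\beta(\epsilon)=1+\inf\{\|\hat\beta\|:\|\hat\beta-\beta\|_\Sigma^2\le\epsilon\}.\tag{2}$$
Under (1), Appendix A shows that, as $\epsilon\to0$,
$$\rho_\beta(\epsilon)^2\asymp\begin{cases}\epsilon^{-(1-p)/p},&p<1,\\ \log(1/\epsilon),&p=1,\\ 1,&p>1.\end{cases}\tag{3}$$

**Model.** An architecture is a finite directed multigraph whose vertices are either *free* or *rigid*. Its *input edges* $j=1,\dots,n$ start at a rigid vertex and carry vectors $w_j$, the rows of $W$. Every other edge $e$ carries a scalar $v_e$. We write $\omega=(W,v)$ and denote the weight on any edge by $\omega_e$. Let $\mathcal P\subset\mathcal P_\Sigma$ be the Hilbert spaces with norms
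$$\|\omega\|^2=\sum_j\|w_j\|^2+\|v\|^2,\qquad \|\omega\|_\Sigma^2=\sum_j\|w_j\|_\Sigma^2+\|v\|^2.$$

A *rescaling* $g$ assigns a positive number to each free vertex and $1$ to each rigid vertex. It acts by $(g\cdot\omega)_e=g_e\omega_e$, where $g_e$ is the number at the head of $e$ divided by the number at its tail. The loss $\mathcal L$ is any rescaling-invariant function on an open invariant subset of $\mathcal P_\Sigma$.

Standard networks have this form.

- A ReLU or leaky ReLU neuron is free.
- The input, the constant unit supplying the biases, the outputs, and tanh neurons are rigid.
- Free neurons joined by an untrained identity connection must be rescaled together, so they form one free vertex.
- Batch normalization with population statistics replaces $w_j^\top x$ by $\gamma_jw_j^\top x/\|w_j\|_\Sigma$. Then $\gamma_j$ is an edge from a rigid vertex into the neuron, and edge $j$ ends at a free vertex that meets no other edge. We call such an input edge *normalized*.

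A *route* is a directed path with rigid endpoints and distinct free interior vertices. We assume that every edge is normalized or lies on a route.

**Definition 3.1 (Rescaling depth).** $D_j$ is the smallest number of edges in a route that starts with the input edge $j$. If $j$ is normalized, $D_j=\infty$.

**Training algorithm.** All weights follow the Euclidean gradient flow $\dot\omega=-\nabla\mathcal L(\omega)$ in $\mathcal P$. We study convergence to a point $\omega^*=(B,v^*)\in\mathcal P_\Sigma$, where $B$ has rows $\beta_j$, and write $\mathcal E=\mathcal L-\mathcal L(\omega^*)$. Let $\mathcal T$ be the tangent space at $\omega^*$ to its orbit under rescalings. Let $\mathcal S$ be the orthogonal complement of $\mathcal T$ in $\mathcal P_\Sigma$, and let $\|\cdot\|_*$ be the dual norm of $\mathcal P_\Sigma$.

**Assumption 3.2 (Nondegenerate minimum).** Every $\omega_e^*$ is nonzero, $\mathcal L$ is $C^1$ near $\omega^*$ in $\mathcal P_\Sigma$, and all sufficiently small $\Delta\in\mathcal S$ satisfy
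$$d\mathcal L(\omega^*+\Delta)[\Delta]\ge c\|\Delta\|_\Sigma^2,\qquad \|d\mathcal L(\omega^*+\Delta)\|_*\le C\|\Delta\|_\Sigma.\tag{4}$$

For a $C^2$ loss, (4) says that $\omega^*$ is a critical point whose Hessian is coercive transversally to the rescalings. The minimum may be local, and its loss may be positive.

## 4 Architecture-Dependent Training-Time Scaling for Difficult Tasks

Throughout this section, Assumption 3.2 holds. We write $\rho_j=\rho_{\beta_j}$ and assume the doubling property $\rho_j(\epsilon/2)\le C\rho_j(\epsilon)$. It holds whenever $\beta_j$ has a task exponent or lies in $\ell^2$. Define
$$\mathcal R(\epsilon)=\max_j\rho_j(\epsilon)^{1/D_j}.$$

**Overview of the analysis.** We first separate the weights into a rescaling and a point near $\omega^*$. We then show that balance forces the rescaling to amplify every difficult first-layer neuron. This yields a differential inequality for the first-layer norm, and its integral gives the scaling law. The proofs are in Appendices A and B.

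### 4.1 The Basin and the Rescaled Weights

**Lemma 4.1 (Basin).** There is an open, rescaling-invariant neighborhood $\mathcal B\subset\mathcal P_\Sigma$ of $\omega^*$ with the following properties. From every point of $\mathcal B\cap\mathcal P$, gradient flow has a $C^1$ solution, and every such solution extends to all $t\ge0$ within $\mathcal B$. Each $\omega\in\mathcal B$ can be written as $\omega=g\cdot\bar\omega$, where $\bar\omega=(\Theta,u)=\omega^*+\Delta$ satisfies
$$\|\theta_j\|_\Sigma\asymp1,\quad |u_e|\asymp1,\quad \|\Delta\|_\Sigma^2\asymp\mathcal E,\quad d\mathcal L(\bar\omega)[\Delta]\gtrsim\mathcal E,\quad \|d\mathcal L(\bar\omega)\|_*^2\lesssim\mathcal E.\tag{5}$$

The set $\mathcal B\cap\mathcal P$ is nonempty and open, so it has positive probability under any initialization with full support. It is also entered by every trajectory that comes arbitrarily close to $\omega^*$ after rescaling. From now on, $\omega(0)\in\mathcal B\cap\mathcal P$.

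### 4.2 Amplification of the First Layer

Since $\theta_j=w_j/g_j$, the contribution of $w_j$ to the tangent kernel carries the factor $g_j^{-2}$.

**Proposition 4.2 (Amplification).** For all $t\ge0$,
$$\|v\|\lesssim1+\|W\|,\qquad \mathcal R(\mathcal E)\lesssim1+\|\omega\|,\qquad \rho_j(\mathcal E)^{1-1/D_j}\lesssim g_j^{-1}\lesssim\|v\|^{D_j-1},\tag{6}$$
where the last inequality is asserted for $D_j<\infty$.

The shortest route appears because the factors $g_e$ multiply to $1$ along every route. A small $g_j$ must therefore be compensated by only $D_j-1$ other weights.

### 4.3 Growth of the Weight Norm

**Proposition 4.3 (Norm inequality).** As long as $\mathcal E>0$,
$$\frac12\frac d{dt}\|W\|^2+c\,\mathcal E\le C\left(\mathcal R(\mathcal E)+\sqrt{\mathcal E}\,\|v\|\right)\|\nabla\mathcal L\|.\tag{7}$$
Consequently,
$$\|\omega(t)\|^2+t\,\mathcal E(t)\lesssim1+\int_{\mathcal E(t)}^{\mathcal E(0)}\mathcal R(\epsilon)^2\,\frac{d\epsilon}{\epsilon}.\tag{8}$$

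### 4.4 Training-Time Loss Scaling

**Theorem 4.4 (Training-time loss scaling).** The following statements hold for all sufficiently large $t$.

(a) Suppose that $\mathcal R(\epsilon/K)\ge2\mathcal R(\epsilon)$ for some $K>1$ and all small $\epsilon$. Then
$$t\,\mathcal E(t)\asymp\|\omega(t)\|^2\asymp\mathcal R(\mathcal E(t))^2.\tag{9}$$

(b) Suppose that each $\beta_j$ has a task exponent $p_j$, and that $p_j<1$ and $D_j<\infty$ for at least one $j$. Then
$$\boxed{\ \mathcal E(t)\asymp t^{-q},\qquad \|\omega(t)\|^2\asymp t^{1-q},\qquad q=\min_{j:\ p_j<1,\ D_j<\infty}\frac{p_jD_j}{1+p_j(D_j-1)}.\ }\tag{10}$$

(c) Suppose that all input edges are normalized and that some $\beta_j\notin\ell^2$. Then $\mathcal E(t)\lesssim t^{-1}$, and $\mathcal E(t)$ is not $O(t^{-1-\eta})$ for any $\eta>0$.

Suppose that all $p_j=p<1$ and all $D_j=D<\infty$. Then (6) and (9) give $g_j^{-2}\asymp\|\omega\|^{2(D-1)}$. The clock $\tau=\int_0^t\|\omega\|^{2(D-1)}\,ds$ is of order $t^{q/p}$, so $\mathcal E\asymp\tau^{-p}$. Thus the common spectral law of Watanabe et al. (2026) extends to these nonlinear networks.

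## 5 Standard Architectures and the Three Task Regimes

Let the coordinates of $x$ be independent Gaussians. Write the network as $f_\omega(x)=F(Wx;v)$ and use the loss $\mathcal L=\frac12\mathbb E(f_\omega-y)^2$. In the next two results, $y=f_{\omega^*}$ and the rows of $B$ are linearly independent. The networks have $L\ge2$ weight layers, trainable biases, hidden widths at least $2$, and a linear scalar output. Leaky ReLU has any slope in $(0,1)$. The residual network has even $L$, and it adds the activations of layer $l-2$ to the preactivations of each odd hidden layer $l\ge3$.

**Proposition 5.1 (Nondegenerate teachers).** Assumption 3.2 holds for every such $B$ and for the following teachers. The last column gives the exponent when all rows of $B$ have task exponent $p<1$.

| | Architecture | Teachers $v^*$ | $D_j=D$ | Exponent |
|---|---|---|---|---|
| (i) | ReLU MLP, any widths | a nonempty open set | $L$ | $pL/[1+p(L-1)]$ |
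| (ii) | Leaky ReLU MLP, constant width | almost all | $L$ | $pL/[1+p(L-1)]$ |
| (iii) | Leaky ReLU residual network, constant width | a nonempty open set | $2$ | $2p/(1+p)$ |
| (iv) | Tanh MLP, any widths | almost all | $1$ | $p$ |
| (v) | Any of these with a normalized first layer | as above | $\infty$ | $1$, as in Theorem 4.4(c) |

The proof is in Appendix C.

**Theorem 5.2 (Three regimes).** In cases (i)–(iv), let all rows of $B$ have task exponent $p$, and let $\omega(0)\in\mathcal B\cap\mathcal P$, with $\mathcal B$ chosen sufficiently small. If $p\ge1$, assume also that $\sum_j\sum_{\lambda_i\le\mu}\lambda_iW_{ji}(0)^2\lesssim\mu^{p'}$ for some $p'>p$. Then, for all sufficiently large $t$,
$$\mathcal L(t)\asymp\begin{cases}t^{-pD/[1+p(D-1)]},&p<1,\\ t^{-1}(\log t)^{-(D-1)/D},&p=1,\\ t^{-p},&p>1.\end{cases}$$

The condition on $W(0)$ prevents the initial weights from contributing a heavier spectral tail than the teacher. The proof is in Appendix D.

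Our last result gives an example that needs no warm start, and shows that width cannot replace depth.

**Proposition 5.3 (Depth separation).** Let $p<1$ and $q_L=pL/[1+p(L-1)]$.

(a) Let $y=\operatorname{ReLU}(\beta^\top x)$, where $\beta$ has task exponent $p$. Consider the bias-free ReLU network with $L\ge2$ layers of width one. For every nonzero $w_0\in\ell^2$, every positive $v(0)$, and all sufficiently small $s>0$, gradient flow from $w(0)=sw_0$ satisfies $\mathcal L(t)\asymp t^{-q_L}$ for large $t$.

(b) Let $y\in L^2$ be any target whose best linear predictor has task exponent $p$. No gradient-flow trajectory of an $L$-layer ReLU MLP, with any widths and any initialization in $\mathcal P$, satisfies $\mathcal L(t)=o(t^{-q_L})$.

The target in (a) has best linear predictor $\beta/2$. Each added layer therefore gives a rate that no shallower ReLU MLP attains. The proof is in Appendix E.

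## 6 Conclusion

On difficult tasks, the architecture enters the training-time exponent through one integer for each first-layer neuron: the length of its shortest route. This integer counts every layer of a ReLU MLP. Identity connections and nonhomogeneous activations shorten it, and normalization makes it infinite.

The analysis has three main limitations. First, the main theorem starts within a basin, and it does not decide which minimum a random initialization selects. Second, nondegeneracy excludes redundant neurons, so the theorem does not cover wide students of a linear teacher, as in the ReLU experiment of Watanabe et al. (2026). Third, we treat population gradient flow. Since the amplification diverges when $D>1$ and $p<1$, these rates should not be read as iteration counts for gradient descent with a fixed step size.

## A Gradient-Flow Identities, the Basin, and Approximation Bounds

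Gradient flow satisfies $\dot{\mathcal E}=-\|\dot\omega\|^2$. By the Cauchy–Schwarz inequality,
$$\|\omega(t)-\omega(s)\|^2\le(t-s)\bigl(\mathcal L(s)-\mathcal L(t)\bigr)\qquad(s\le t).\tag{11}$$
Differentiating $\mathcal L(g\cdot\omega)=\mathcal L(\omega)$ with respect to the factor at a free vertex $k$ shows that
$$\sum_{e\text{ enters }k}\|\omega_e\|^2-\sum_{e\text{ leaves }k}\|\omega_e\|^2\quad\text{is constant in time.}\tag{12}$$
Differentiating with respect to $\omega$ gives
$$d\mathcal L(g\cdot\omega)[g\cdot\xi]=d\mathcal L(\omega)[\xi].\tag{13}$$

**Proof of Lemma 4.1.** Fix a small $r>0$, and consider $\Delta\in\mathcal S$ with $\|\Delta\|_\Sigma<r$. Integrating (4) along the segment from $0$ to $\Delta$ gives
$$\tfrac c2\|\Delta\|_\Sigma^2\le\mathcal E(\omega^*+\Delta)\le\tfrac C2\|\Delta\|_\Sigma^2.$$
Hence (5) holds. The smooth map $(g,\Delta)\mapsto g\cdot(\omega^*+\Delta)$ has a surjective derivative at $(1,0)$. For small $r$ this remains true at every $(1,\Delta)$, and then at every $(g,\Delta)$ by equivariance. Its image $\mathcal O$ is therefore open, and $\mathcal L$ is $C^1$ on $\mathcal O$. Set
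$$\mathcal B=\{\omega\in\mathcal O:\mathcal E(\omega)<cr^2/8\}.$$
Every such representation of a point of $\mathcal B$ has $\|\Delta\|_\Sigma\le r/2$.

The inclusion $\iota:\mathcal P\to\mathcal P_\Sigma$ is compact, and $\nabla\mathcal L=\iota^*d\mathcal L$. Thus the vector field is continuous and maps small balls into compact sets. Peano's theorem for compact vector fields gives local solutions. We do not need uniqueness.

Suppose that a solution stays in $\mathcal B$ on $[0,T)$ with $T<\infty$. By (11), it has a limit $\omega(T)\in\mathcal P$. The factors $g_e(t)$ are bounded above, by (5). Their product along each route is $1$, so they are also bounded away from zero on routes. For a normalized edge, (12) gives $\|w_j(T)\|=\|w_j(0)\|>0$, so $g_j\asymp\|w_j\|_\Sigma$ is bounded away from zero as well.

Along a sequence of times tending to $T$, the factors therefore converge to those of a rescaling $g$. Then $g^{-1}\cdot\omega(T)-\omega^*$ lies in $\mathcal S$ and has norm at most $r/2$. Since the loss is nonincreasing, $\omega(T)\in\mathcal B$, and the solution continues. ∎

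**Proof of (3).** For a sufficiently large fixed $K$ and all large $m$, (1) shows that the band $\{i:K^{-m-1}<\lambda_i\le K^{-m}\}$ carries energy $\sum\lambda_i\beta_i^2\asymp K^{-mp}$. Truncating $\beta$ to $\lambda_i>K^{-M}$ gives squared error $\lesssim K^{-Mp}$ and squared norm $\lesssim1+\sum_{0\le m<M}K^{m(1-p)}$.

Conversely, let $\|\hat\beta-\beta\|_\Sigma^2\le\epsilon$. On each band with energy at least $4\epsilon$, the vector $\hat\beta$ has at least a quarter of that energy. Its squared Euclidean norm on the band is thus $\gtrsim K^{m(1-p)}$. Summing up to $K^{-Mp}\asymp\epsilon$ proves (3). ∎

## B Training-Time Loss Scaling for Difficult Tasks

This appendix uses only (5), (11)–(13) and doubling. In particular, it needs no regularity of $g$ as a function of time. Since $\|\theta_j\|\gtrsim\|\theta_j\|_\Sigma\gtrsim1$ and $\|\theta_j-\beta_j\|_\Sigma^2\le C\mathcal E$, we have
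$$\|\theta_j\|\gtrsim\rho_j(C\mathcal E)\gtrsim\rho_j(\mathcal E).\tag{14}$$

**Proof of Proposition 4.2.**

*Step 1: Every large weight lies on a route of large weights.* Let $m$ be the number of edges, and let $\kappa\ge1$ bound the absolute values of the constants in (12). If an edge entering a free vertex has squared norm $X\ge2\kappa$, some edge leaving that vertex has squared norm at least $X/(2m)$. The same holds with entering and leaving exchanged.

Let $\|\omega_e\|$ exceed a sufficiently large constant. Extend $e$ forward and backward by this rule. Stop in each direction at a rigid vertex, and stop altogether if a free vertex is met twice. After a bounded number of steps, we obtain either a route through $e$ or a directed cycle of free vertices. All its weights have norm $\gtrsim\|\omega_e\|$.

Along a route or a cycle, the product of the norms is the same for $\omega$ and $\bar\omega$. By (5), it is bounded unless an input edge occurs. If the threshold is large enough, we must therefore have obtained a route that starts with an input edge. This proves $\|v\|\lesssim1+\|W\|$.

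*Step 2: Lower bound on the amplification.* Apply Step 1 to an input edge $j$ above the threshold. The route has at least $D_j$ edges, and its product is $\lesssim\|\theta_j\|$. Hence
$$\|w_j\|\lesssim\|\theta_j\|^{1/D_j}.$$
This also holds below the threshold, because $\|\theta_j\|\gtrsim1$. By (12), normalized edges always remain below the threshold. Using (14),
$$g_j^{-1}=\frac{\|\theta_j\|}{\|w_j\|}\gtrsim\|\theta_j\|^{1-1/D_j}\gtrsim\rho_j(\mathcal E)^{1-1/D_j}.$$

*Step 3: Upper bound on the amplification.* Let $D_j<\infty$. Along a shortest route from $j$, the other $D_j-1$ factors multiply to $g_j^{-1}$, and each satisfies $g_e\asymp|v_e|$. Thus $g_j^{-1}\lesssim\|v\|^{D_j-1}$. It follows that $\rho_j(\mathcal E)\lesssim\|w_j\|/g_j\lesssim\|\omega\|^{D_j}$, which gives $\mathcal R(\mathcal E)\lesssim1+\|\omega\|$. ∎

**Proof of Proposition 4.3.**

*Step 1: Comparison with a point of finite norm.* Fix a time, and let $\eta>0$ be a small constant. By (2) and doubling, there are vectors $\hat\beta_j\in\ell^2$, forming the rows of $\hat B$, with
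$$\|\hat\beta_j-\beta_j\|_\Sigma^2\le\eta\mathcal E,\qquad\|\hat\beta_j\|\lesssim\rho_j(\mathcal E).$$
Put $\xi=(\Theta-\hat B,\,u-v^*)=\Delta+(B-\hat B,0)$. For small enough $\eta$, (5) gives
$$d\mathcal L(\bar\omega)[\xi]\ge2c\,\mathcal E-C\sqrt\eta\,\mathcal E\ge c\,\mathcal E.$$
We have $g\cdot\xi=(W,0)-\zeta$, where $\zeta$ has components $g_j\hat\beta_j$ and $g_e(v_e^*-u_e)$. By (6) and (5),
$$\|g_j\hat\beta_j\|\lesssim\rho_j(\mathcal E)^{1/D_j}\le\mathcal R(\mathcal E),\qquad |g_e(v_e^*-u_e)|\lesssim|v_e|\sqrt{\mathcal E}.$$
By (13),
$$c\,\mathcal E\le\langle\nabla\mathcal L(\omega),(W,0)-\zeta\rangle\le-\frac12\frac d{dt}\|W\|^2+\|\zeta\|\,\|\nabla\mathcal L\|.$$
This proves (7).

*Step 2: Integration.* Put $N=1+\|W\|^2$. Apply Young's inequality to (7), using $\|v\|^2\lesssim N$ and $\|\nabla\mathcal L\|^2=-\dot{\mathcal E}$. This gives
$$\dot N+c\,\mathcal E\le-C\left(\frac{\mathcal R(\mathcal E)^2}{\mathcal E}+N\right)\dot{\mathcal E}.$$
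Multiplying by the bounded factor $e^{C\mathcal E}\ge1$, we obtain
$$\frac d{dt}\left(Ne^{C\mathcal E}\right)+c\,\mathcal E\le-C'\,\frac{\mathcal R(\mathcal E)^2}{\mathcal E}\,\dot{\mathcal E}.$$
Integrate over $[0,t]$. Since $\int_0^t\mathcal E\,ds\ge t\mathcal E(t)$ and $\|\omega\|^2\lesssim N$, this proves (8). ∎

**Proof of Theorem 4.4.** In each case some $\beta_j\notin\ell^2$, whereas $\theta_j\in\ell^2$. Thus $\mathcal E(t)>0$ for all $t$. By (8), $\mathcal E(t)\to0$.

(a) The growth condition bounds the integral in (8) by a geometric series, whose sum is $\lesssim\mathcal R(\mathcal E(t))^2$. Together with (6), this gives, for large $t$,
$$t\,\mathcal E(t)\lesssim\mathcal R(\mathcal E(t))^2\asymp\|\omega(t)\|^2.$$
For the reverse inequality, fix a large $K'$. For large $t$, choose $s<t$ with $\mathcal E(s)=K'\mathcal E(t)$. If $K'$ is large enough, iterating the growth condition gives
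$$\|\omega(t)\|-\|\omega(s)\|\ge c\,\mathcal R(\mathcal E(t))-C\,\mathcal R(K'\mathcal E(t))\ge\tfrac c2\,\mathcal R(\mathcal E(t)).$$
By (11), the square of the left side is at most $K't\,\mathcal E(t)$. This proves (9).

(b) The definition of $q$ is equivalent to $(1-q)/q=\max_j(1-p_j)/(p_jD_j)$. By (3), $\mathcal R(\epsilon)^2\asymp\epsilon^{-(1-q)/q}$. Part (a) now gives (10).

(c) Here $\mathcal R=1$, each $\|w_j\|$ is constant, and $\|v\|$ is bounded. Inequality (7) becomes $\mathcal E\lesssim\|\nabla\mathcal L\|$. Hence $\dot{\mathcal E}\le-c\mathcal E^2$ and $\mathcal E\lesssim1/t$.

Suppose that $\mathcal E=O(t^{-1-\eta})$. Summing the distance bounds from (11) over dyadic intervals shows that each $w_j$ converges in $\ell^2$ to a nonzero vector. But $w_j/\|w_j\|_\Sigma=\theta_j/\|\theta_j\|_\Sigma$ converges to $\beta_j/\|\beta_j\|_\Sigma$ in the $\Sigma$-norm. Every $\beta_j$ would then lie in $\ell^2$, a contradiction. ∎

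## C Nondegenerate Teachers

We first consider networks without normalization. Call $v^*$ *regular* if the following two conditions hold.

- **(R)** For every $v$ near $v^*$ and almost every $z\in\mathbb R^n$, no ReLU or leaky ReLU preactivation in $F(z;v)$ vanishes.
- **(I)** If $M\in\mathbb R^{n\times n}$ and $\dot F(z):=\partial_zF(z;v^*)\cdot Mz+\partial_vF(z;v^*)\cdot\dot v$ vanishes almost everywhere, then $(M,\dot v)$ is an infinitesimal rescaling of $(I_n,v^*)$.

Condition (R) holds on an open set of full measure. Indeed, for each fixed activation pattern, every preactivation is affine in $z$. Its constant term is its own bias plus a polynomial in the other weights, and it suffices that these finitely many terms be nonzero.

**Lemma C.1.** If $v^*$ is regular and has nonzero entries, then Assumption 3.2 holds. Moreover, $G=\mathbb E[\delta^*\delta^{*\top}]$ is positive definite, where $\delta^*=\partial_zF(Bx;v^*)$.

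**Proof.**

*Step 1: Differentiability.* For $\omega$ near $\omega^*$, the vector $Wx$ has a density. Locally uniformly in $v$, we have $|\partial_zF|\le C$ and $|\partial_vF|\le C(1+|z|)$. By (R) and dominated convergence, the map $\omega\mapsto f_\omega\in L^2$ has the Gateaux derivative
$$J_\omega(\dot W,\dot v)=\partial_zF\cdot\dot Wx+\partial_vF\cdot\dot v.$$
Both partial derivatives of $F$, evaluated at $(Wx;v)$, are continuous in $\omega$ in probability. The bounds above make them continuous in $L^4$. Since $\|\dot Wx\|_{L^4}\lesssim\|\dot W\|_\Sigma$, Hölder's inequality shows that $J_\omega$ is continuous in operator norm. Thus $\omega\mapsto f_\omega$ is $C^1$, and
$$d\mathcal L(\omega)[\xi]=\langle f_\omega-y,\,J_\omega\xi\rangle_{L^2}.$$
This gives the second inequality in (4). Writing $J=J_{\omega^*}$, it also gives
$$d\mathcal L(\omega^*+\Delta)[\Delta]=\|J\Delta\|_{L^2}^2+o(\|\Delta\|_\Sigma^2).$$

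*Step 2: Coercivity.* If $G\xi=0$ with $\xi\ne0$, then $M=\xi\xi'^\top$ and $\dot v=0$ give $\dot F=0$ for every $\xi'$. Since $n\ge2$, some such $M$ is not diagonal, contradicting (I). Hence $G\succ0$.

Write $\dot W=MB+\dot W_\perp$, where the rows of $\dot W_\perp$ are $\Sigma$-orthogonal to those of $B$. Then $\dot W_\perp x$ is centered and independent of $Bx$, so
$$\|J(\dot W,\dot v)\|_{L^2}^2=\mathbb E\,\dot F(Bx)^2+\operatorname{tr}\bigl(G\,\dot W_\perp\Sigma\dot W_\perp^\top\bigr).$$
The second term is $\gtrsim\|\dot W_\perp\|_\Sigma^2$. The first is a quadratic form on a finite-dimensional space, and its kernel is $\mathcal T$ by (I). Therefore $J$ is bounded below on $\mathcal S$, which proves (4). ∎

Step 1 also shows that, for standard Gaussian $z$, the map $(M_0,v)\mapsto F(M_0z;v)\in L^2$ is $C^1$ wherever $M_0$ is invertible and (R) holds. The kernel of its derivative contains the infinitesimal rescalings, whose dimension is constant while the biases are nonzero. Kernel dimension is upper semicontinuous, so regularity is an open condition there.

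**Proof of Proposition 5.1.**

*Step 1: Cases (i) and (iv).* We use two results on fully connected networks with biases.

- For a ReLU architecture whose input and hidden widths are at least $2$, there is a nonempty open set of parameters that are determined by the network function up to neuron permutations and rescalings (Grillo and Montúfar, 2026).
- For a tanh architecture, there is a nonempty open set of generic parameters within which the network function determines the parameters up to neuron permutations and sign changes (Fefferman, 1994). An additional tanh at the output is immaterial, since it is injective.

Apply these results to the network $z\mapsto F(M_0z;v)$ with $n$ inputs. Shrink the open set so that $M_0$ is invertible, (R) holds, and the entries of $v$ are nonzero. Near a point where its derivative has maximal rank, the map into $L^2$ has constant rank. Its fibers there are manifolds whose dimension equals that of the kernel. Each fiber lies in finitely many rescaling orbits, so the kernel consists of the infinitesimal rescalings.

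The substitution $z\mapsto M_0z$ now gives (I) at this $v$, and openness proves (i). For tanh, (I) means that a Jacobian minor at finitely many inputs is nonzero. This minor is analytic in $v$, so it is nonzero almost everywhere. This proves (iv).

*Step 2: Case (ii).* Write $h^{(l)}=V_la^{(l-1)}+b_l$ and $a^{(l)}=\sigma(h^{(l)})$, with $a^{(0)}=z$ and $V_1=I_n$. For almost every $v$, its entries are nonzero, all $V_l$ are invertible, and the following hold for every activation pattern:

- $\partial F/\partial a_k\ne0$ for each hidden neuron $k$, since this is a nonzero polynomial in $v$.
- Distinct neurons have distinct zero hyperplanes, since the bias of one of them translates its hyperplane without affecting the other.

Fix such a $v$ and a neuron $k$ in layer $l$. The bi-Lipschitz bijection $z\mapsto a^{(l-1)}$ carries $Z_k=\{h_k=0\}$ onto a hyperplane. Points where two preactivations vanish lie in finitely many affine subspaces of codimension $2$. Hence the points where only $h_k$ vanishes are dense in $Z_k$. Near such a point,
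$$\dot F=\frac{\partial F}{\partial a_k}\,\sigma'(h_k)\,\dot h_k+\text{a continuous function},$$
where $\dot h_k$ is the total variation of $h_k$ induced by $(M,\dot v)$. If $\dot F=0$ almost everywhere, the jump of $\sigma'$ forces $\dot h_k=0$ at all these points.

Now process the neurons layer by layer. Suppose that, after subtracting an infinitesimal rescaling, the incoming weights and biases of all earlier neurons have zero variation. Then $\dot h_k$ is an affine function of $a^{(l-1)}$ that vanishes on the hyperplane $h_k=0$. It is therefore a multiple of $h_k$. Subtracting a rescaling at $k$ removes it without affecting earlier neurons.

At the end, only the output layer varies. Its variation vanishes because $a^{(L-1)}$ ranges over $\mathbb R^n$. This proves (I).

*Step 3: Case (iii).* Start from a teacher in Step 2, and add the skip edges as trainable weights with value zero. The only change in the induction is that $\dot h_k$ may contain a linear function of
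$$a^{(l-2)}=V_{l-1}^{-1}\bigl(\sigma^{-1}(a^{(l-1)})-b_{l-1}\bigr).$$
Thus $\dot h_k$ is an affine function of $a=a^{(l-1)}$ plus $\sum_i\alpha_i\sigma^{-1}(a_i)$. Here $\alpha=0$ if and only if the skip weight into $k$ has zero variation.

The weights and bias defining the hyperplane $h_k=0$ are nonzero, and $n\ge2$. On this hyperplane, each $a_i$ therefore changes sign at a point where the other coordinates are nonzero. The kink of $\sigma^{-1}$ there forces $\alpha_i=0$. Hence (I) holds for the enlarged network.

By openness, regularity persists when all skip weights equal a small $\eta>0$. Rescaling hidden layer $l$ by $\eta^{-(l-1)/2}$ turns them into $1$. Now freeze them. The infinitesimal rescalings that leave them fixed are exactly those of the graph in which the linked neurons are merged. The resulting residual teacher is therefore regular, and so are nearby teachers.

Every edge of the merged graph lies on a route, because $n\ge2$. Each merged vertex receives an input edge and has an edge to the output, so $D_j=2$.

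*Step 4: Case (v).* The normalized network is the original one composed with the smooth map $(w_j,\gamma_j)\mapsto\gamma_jw_j/\|w_j\|_\Sigma$. At $(\beta_j,\|\beta_j\|_\Sigma)$, this map has a surjective derivative whose kernel is the new rescaling direction. The composite Jacobian therefore has closed range, and its kernel is the tangent space to all rescalings. It is bounded below on the orthogonal complement, and Step 1 of Lemma C.1 gives (4). ∎

## D Boundary and Easy Tasks

**Proof of Theorem 5.2.** The case $p<1$ is Theorem 4.4(b), so let $p\ge1$. Here $\mathcal E=\mathcal L$. Denote the $i$-th columns of $W,\Theta,B$ by $w^{(i)},\theta^{(i)},\beta^{(i)}\in\mathbb R^n$.

*Step 1: The gradient in one spectral direction.* At $\bar\omega=(\Theta,u)$, put $z=\Theta x$, $\delta=\partial_zF(z;u)$ and $\Gamma=\Theta\Sigma\Theta^\top$. Decompose
$$x_i=\lambda_i\,z^\top\Gamma^{-1}\theta^{(i)}+x_i^\perp,$$
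where $x_i^\perp$ is independent of $z$. Then $\mathbb E[f\,\delta\,x_i^\perp]=0$. Gaussian integration by parts, conditionally on $z$, gives
$$\mathbb E[y\,\delta\,x_i^\perp]=\lambda_iQ\bigl(\beta^{(i)}-B\Sigma\Theta^\top\Gamma^{-1}\theta^{(i)}\bigr),\qquad Q=\mathbb E[\delta\delta^{*\top}].$$
Consequently,
$$\frac{\partial\mathcal L}{\partial\theta^{(i)}}=\lambda_i\bigl(P\theta^{(i)}-Q\beta^{(i)}\bigr),\qquad P=\bigl(\mathbb E[(f-y)\delta z^\top]+QB\Sigma\Theta^\top\bigr)\Gamma^{-1}.\tag{15}$$
As $\bar\omega\to\omega^*$, both $P$ and $Q$ tend to $G\succ0$. Choose $r$ in Lemma 4.1 so that they are bounded and the symmetric part of $P$ is uniformly positive definite. By (13), (15) and Young's inequality,
$$\frac d{dt}\|w^{(i)}\|^2=-2\,\theta^{(i)}\cdot\frac{\partial\mathcal L}{\partial\theta^{(i)}}\le\lambda_i\bigl(C\|\beta^{(i)}\|^2-c\|\theta^{(i)}\|^2\bigr).\tag{16}$$

*Step 2: The amplification.* Put $\psi(t)=\log(e+t)$. Let $A=\psi^{1-1/D}$ if $p=1$ and $A=1$ if $p>1$. Define $\tau(t)=\int_0^tA\,ds$. Then $\tau(t)-\tau(s)\asymp(t-s)A(t)$ for $0\le s\le t$. We claim that $g_j^{-2}\asymp A$.

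For $p>1$, the lower bound is immediate from (6). For $p=1$, (3) and (8) give $t\mathcal E\lesssim1+\log^2(1/\mathcal E)$. Hence $\rho_j(\mathcal E)^2\gtrsim\psi$, and (6) again gives the lower bound.

Thus $\|\theta^{(i)}\|^2\gtrsim A\|w^{(i)}\|^2$. Integrating (16) yields
$$\|w^{(i)}(t)\|^2\le\|w^{(i)}(0)\|^2+C\lambda_i\|\beta^{(i)}\|^2\int_0^te^{-c\lambda_iA(t)s}\,ds.\tag{17}$$
Integration by parts in (1) gives $\sum_i\lambda_i\|\beta^{(i)}\|^2e^{-c\lambda_is}\lesssim(1+s)^{-p}$. Summing (17), we obtain
$$\|W(t)\|^2\lesssim1+\int_0^t(1+A(t)s)^{-p}\,ds\lesssim\begin{cases}\psi(t)^{1/D},&p=1,\\ 1,&p>1.\end{cases}$$
By (6), this implies $g_j^{-2}\lesssim A$, proving the claim. It also gives $\|v\|^2\lesssim\psi$.

*Step 3: Lower bound for the loss.* Multiplying (17) by $A(t)$ gives
$$\|\theta^{(i)}\|^2\lesssim A\|w^{(i)}(0)\|^2+\min\{1,\lambda_i\tau\}\|\beta^{(i)}\|^2.$$
Therefore,
$$\sum_{\lambda_i\le\mu}\lambda_i\|\theta^{(i)}\|^2\lesssim A\mu^{p'}+\min\{1,\mu\tau\}\,\mu^p.\tag{18}$$
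Take $\mu=\eta/\tau$ with a small fixed $\eta$. Since $A\tau^{p-p'}\to0$, the left side of (18) is eventually at most a quarter of $\sum_{\lambda_i\le\mu}\lambda_i\|\beta^{(i)}\|^2$. By (1) and (5), $\mathcal E\gtrsim\|\Theta-B\|_\Sigma^2\gtrsim\tau^{-p}$.

*Step 4: Upper bound for the loss.* Write $\chi_i=P\theta^{(i)}-Q\beta^{(i)}$. By (5) and (15),
$$\sum_i\lambda_i\|\chi_i\|^2+\|\nabla_u\mathcal L\|^2=\|d\mathcal L(\bar\omega)\|_*^2\gtrsim\mathcal E.$$
By (13) and Step 2,
$$-\dot{\mathcal E}\gtrsim A\sum_i\lambda_i^2\|\chi_i\|^2+\psi^{-1}\|\nabla_u\mathcal L\|^2.$$
Take $\mu=K/\tau$ with $K$ fixed. For large $t$, we have $A\mu\le\psi^{-1}$, and (18) gives $\sum_{\lambda_i\le\mu}\lambda_i\|\chi_i\|^2\le C\mu^p$. Keeping only the columns with $\lambda_i>\mu$ in the last display, we obtain
$$\frac{d\mathcal E}{d\tau}\le-\frac{cK}{\tau}\left(\mathcal E-CK^p\tau^{-p}\right),$$
where $c$ and $C$ do not depend on $K$. Choose $K>p/c$ and integrate to get $\mathcal E\lesssim\tau^{-p}$. Since $\tau\asymp tA(t)$, the theorem follows. ∎

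## E Depth Separation

**Proof of Proposition 5.3.**

(a) Let $\sigma=\operatorname{ReLU}$. While $v$ is positive, $f=\sigma(\theta^\top x)$ with $\theta=v_L\cdots v_2w$, and $\omega$ is a rescaling of $\bar\omega=(\theta,1,\dots,1)$. The loss is $C^1$ there for $\theta\neq0$, as in Lemma C.1. Let $\varphi$ be the $\Sigma$-angle between $\theta$ and $\beta$. Then
$$\mathcal L-\tfrac12\mathbb Ey^2=\tfrac14\|\theta\|_\Sigma^2-\|\theta\|_\Sigma\|\beta\|_\Sigma\,k(\varphi),$$
where $k$ is continuous, positive on $[0,\pi)$, and zero at $\pi$.

Since $\beta\notin\ell^2$, the initial angle is less than $\pi$. The displayed quantity is therefore negative at time zero if $s$ is small. It is nonincreasing, so $\|\theta\|_\Sigma\asymp1$ and $\varphi$ stays bounded away from $\pi$. By (11), the weights have finite limits at finite times. Hence no $v_l$ reaches zero, and the solution continues for all time.

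As in Yehudai and Shamir (*Learning a single neuron with gradient methods*, COLT 2020), monotonicity of $\sigma$ shows that both $2\mathcal L$ and $d\mathcal L(\bar\omega)[(\theta-\beta,0)]$ are at least
$$\mathbb E\left[\bigl((\theta-\beta)^\top x\bigr)^2\,\mathbf 1\{\theta^\top x>0,\ \beta^\top x>0\}\right]\gtrsim\|\theta-\beta\|_\Sigma^2.$$
The last inequality holds because this is a planar Gaussian integral over a wedge of angle $\pi-\varphi$. The Lipschitz property of $\sigma$ gives $2\mathcal L\le\|\theta-\beta\|_\Sigma^2$ and $\|d\mathcal L(\bar\omega)\|_*^2\lesssim\mathcal L$. Thus (5) holds for all $t\ge0$, and Appendix B applies with $D=L$.

(b) We use only (11), so the argument covers any notion of nonsmooth gradient flow that satisfies the dissipation inequality. Let $\bar\theta$ and $\bar\beta$ be the best linear predictors of $f_\omega$ and $y$. Orthogonal projection gives $\|\bar\theta-\bar\beta\|_\Sigma^2\le2\mathcal L$. By Gaussian integration by parts, $\|\bar\theta\|$ is at most the Lipschitz constant of the network, and hence at most $\|\omega\|^L$.

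Suppose that $\mathcal L(t)=o(t^{-q_L})$. By (3), for large $t$,
$$\|\omega(t)\|^2\gtrsim\mathcal L(t)^{-(1-q_L)/q_L}\ge t^{1-q_L}.$$
On the other hand, summing the distance bounds from (11) over dyadic intervals gives $\|\omega(t)\|^2=o(t^{1-q_L})$, since $q_L<1$. This is a contradiction. ∎
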